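# Shortest Regular Paths with Nonnegative Lengths: Below the Sorting Bound on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Karzanov showed that a shortest regular path in a skew-symmetric graph with $n$ nodes, $m$ arcs and nonnegative symmetric lengths can be found in $O(m\log n)$ time. Gabow's implementation of Edmonds' search gives $O(m+n\log n)$. We give a deterministic algorithm for nonnegative real lengths that runs in $O(m\sqrt{\log n}\,\log\log n)$ time and only adds, subtracts and compares lengths. This improves both bounds when $m=o(n\sqrt{\log n}/\log\log n)$. The same bound follows for shortest augmenting paths and for shortest odd and even paths in undirected graphs with nonnegative lengths.

## 1. Introduction

In a *skew-symmetric* graph $G=(V,E)$, every node $v$ has a mate $v'\ne v$ and every arc $a=(u,v)$ has a mate $a'=(v',u')\ne a$. Taking mates twice is the identity. A path is *regular*, or an *r-path*, if it never uses both an arc and its mate. Throughout, $\ell$ is a nonnegative real length function with $\ell(a)=\ell(a')$. We put $n=|V|$ and $m=|E|$, and assume $n-1\le m=O(n^2)$.

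The *nonnegative shortest r-path problem* (NSRPP) asks for a shortest r-path from a node $s$ to $s'$. It contains the ordinary shortest path problem and the problem of finding a shortest augmenting path for a nonbipartite matching. Goldberg and Karzanov [11, Section 3] solve it in $O(m\log n)$ time, and they remark that some faster bounds for ordinary paths do not seem to carry over. The problem can also be posed as one search of the weighted $f$-factor algorithm, which Gabow [9] implements in $O(m+n\log n)$ time. To our knowledge this is the best previous bound for real lengths. Both algorithms follow Edmonds [6] in handling events in sorted order, and so take $\Omega(n\log n)$ time in the worst case.

For ordinary paths, sorting can be avoided. Duan, Mao, Mao, Shu and Yin [4] obtained $O(m\log^{2/3}n)$ time. On sparse graphs this was improved to $O(n\sqrt{\log n\log\log n})$ by Duan, Mao, Shu and Yin [5], and to $O(n\sqrt{\log n}\,(\log\log n)^{1/4})$ by Grishin and Zabokritskiy [12]. The method has also been extended to shortest hyperpaths [18].

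We show that NSRPP can be solved deterministically in
$$O(m\sqrt{\log n}\,\log\log n)$$
time (Theorem 4.7). The algorithm finds the regular distances from $s$ to all nodes. Lengths are added, subtracted and compared at unit cost, and all other data are kept in words of $O(\log n)$ bits.

The closest earlier algorithm is that of [5]. From [4, 5] we take the bounded recursion with early termination and the bucketed queues. From [5] we also take the grouping of the frontier along trees found by short searches, an idea that goes back to [3]. Blossoms cause two further difficulties.

First, a premature relaxation is harmless for ordinary paths, but a premature blossom is not. Moreover, two searches that each stop quickly may continue for a long time once they meet. We therefore undo every search made ahead of time and keep its log, somewhat as in optimistic simulation [14]. The log is executed when it is needed. Searches that meet are repeated together under a doubling schedule.

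Second, one blossom step can affect distant parts of the search tree. We split the step into a near part and a far part. A minimum spanning forest computation selects a few searches that must stay active, and all other logs may ignore their far parts.

Section 2 gives an optimality criterion that does not depend on the order of the steps. Section 3 defines local steps, Section 4 contains the algorithm, and Section 5 gives applications.

## 2. Labels and an Optimality Criterion

**2.1. Strict Paths.** We call $[v]=\{v,v'\}$ a *pair*. A path is *strict* if it meets each pair at most once.

**Lemma 2.1.** *Shortest r-paths from $s$ reduce in linear time to shortest strict paths from a node $r$ in a skew-symmetric graph $H$. The graph $H$ has $O(m)$ nodes, bounded degrees, nonnegative symmetric lengths, and no arc inside a pair. Shortest strict paths in $G$ reduce in the same way.*

*Proof.* For $x\in V$ and $i=1,2$, make a directed path $D(x,i)$ with arcs of length zero. It has one node for each arc entering $x$, then a *center*, and then one node for each arc leaving $x$. Order these nodes so that $D(x',i)$ is the mirror image of $D(x,i)$.

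Each arc $a=(x,y)$ also becomes a node, with mate $a'$. For $i=1,2$, this node is entered from its leaving copy in $D(x,i)$ and leads to its entering copy in $D(y,i)$. For one of $a,a'$ put the length $\ell(a)$ on the entering arcs, and for the other put it on the leaving arcs. All remaining lengths are zero.

Choose indices $i(x)\ne i(x')$, and let $r$ be the center of $D(s,i(s))$. A shortest r-path to $v$ may be assumed to repeat no node. Routing it through the paths $D(x,i(x))$ gives a strict path of the same length to the center of $D(v,i(v))$. Conversely, such a strict path projects to a walk of the same length that contains no two mate arcs. For the last assertion, use only $i=1$. ∎

From now on we work in $H$. Let $N$ be its number of nodes, and let $\operatorname{dist}(v)$ be the least length of a strict path from $r$ to $v$.

**2.2. Offers and Bridges.** A node receives a label $d(v)$ at most once. A pair with no, one or two labels is *unreached*, *open* or *closed*, respectively. The reached pairs form a rooted tree $T$. Initially only $r$ is labeled, $d(r)=0$, and $[r]$ is the root.

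Suppose $b$ is the first labeled node of a pair $p$. The *opening time* and *closing time* of $p$ are
$$o(p)=2d(b),\qquad c(p)=d(b)+d(b').$$
We put $\theta(b)=o(p)$ and $\theta(b')=c(p)$. Undefined labels and times are $\infty$. These quantities are weighted versions of the (doubled) minlevel and the tenacity of Micali and Vazirani [15].

For reached pairs $p,q$, let $C(p,q)$ be the set of pairs on the tree path between them, except their nearest common ancestor. Identifying a pair with the tree edge to its parent shows that
$$C(p,q)\subseteq C(p,x)\cup C(x,q)\quad\text{for every reached pair }x. \tag{1}$$

When a node $u$ is labeled, it issues the following *messages* for every arc $a=(u,v)$.

- It issues an *offer*, with time $2(d(u)+\ell(a))$.
- If $v'$ is already labeled, it also issues a *bridge*, with time $\max\{d(u)+\ell(a)+d(v'),\,\theta(u),\,\theta(v')\}$. Its *span* is $C([u],[v])$. We regard it as the bridge of both $a$ and $a'$.

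Messages make *changes* of two kinds.

(C1) An offer on $a=(u,v)$ may *open* $[v]$ if this pair is unreached. It sets $d(v)=d(u)+\ell(a)$ and makes $[v]$ a child of $[u]$.

(C2) A bridge with time $\tau$ may *close* any open pair in its span. If $b$ is the labeled node of that pair, it sets $d(b')=\tau-d(b)$.

The time of a change is the time of its message, and it equals the $\theta$-value of the newly labeled node. A *run* is any sequence of changes, in any order of time. A run has $O(N)$ changes and messages.

In every run $c(p)\ge o(p)$. Indeed, if this has held so far, then $2d(u)\ge\theta(u)\ge o([u])$ for each labeled $u$. Hence opening times do not decrease down the tree, and the time of a bridge is at least every opening time in its span. It also follows that a message is never earlier than the change that issued it.

The next lemma uses the usual path construction for blossoms [7].

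**Lemma 2.2.** *Consider any run. Let $F$ be a set of its bridges that includes all those that closed a pair. Let $A$ consist of the arcs of $F$, the arcs of the offers that opened a pair, and their mates.*

(i) *Every labeled node $v$ is reached from $r$ by a strict path in $A$ of length at most $d(v)$.*

(ii) *If $[v]$ is in the span of $f\in F$, then $A$ contains strict paths from $r$ to $v$ and to $v'$ whose total length is at most the time of $f$.*

*Proof.* List the offers that opened a pair and the bridges of $F$ by time, breaking ties by order of issue. Each message then follows the messages that produced the labels it uses. We go through this list and let each bridge *cover* its whole span.

Call a node *available* if it is the first node of a pair opened so far, or the second node of a pair covered so far. For a first node $b$, put $d^*(b)=d(b)$ and $d^*(b')=\tau-d(b)$, where $\tau$ is the time of the first bridge covering $[b]$. Then $d^*\le d$.

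Joining each covered pair to its parent divides the current tree into *blossoms*. The first node of the top pair of a blossom is its *base*. We show by induction that an available node $v$ is reached from the base $b$ of its blossom by a strict path inside the blossom, of length at most $d^*(v)-d(b)$.

These paths can be joined by opening arcs, since an opening arc $(u,b)$ satisfies $d(b)\ge d^*(u)+\ell(u,b)$. So the hypothesis also gives a strict path $P(b,v)$ of length at most $d^*(v)-d(b)$ from the base $b$ of any ancestor blossom. This path stays in the blossoms from that of $b$ down to that of $v$.

An offer only adds a trivial blossom. Consider a bridge on $a=(u,v)$ with time $\tau$. It merges the blossoms on a tree path; let $\beta$ be the base of the highest one. For a previously available node $x$ of the new blossom, use $P(\beta,x)$. The newly available nodes are the mates $b'$ of the other bases. By symmetry, assume that $b$ lies on the side of $[u]$. Take
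$$P(\beta,v'),\quad\text{then the arc }(v',u'),\quad\text{then the mirror image of }P(b,u). \tag{2}$$
The two subpaths lie in disjoint sets of blossoms, so the result is strict. Its length is at most $\tau-d(b)-d(\beta)=d^*(b')-d(\beta)$.

This completes the induction. The paths $P(r,v)$ prove (i) and (ii). ∎

**2.3. Optimality.** Fix a finished run. An offer on $(u,v)$ has *failed* if $o([v])$ exceeds its time. A bridge has *failed* if $c(p)$ exceeds its time for some $p$ in its span.

For $\Lambda>0$ we define truncated labels. Let $b$ be the first node of $p$, or either node if $p$ is unreached. Put
$$\bar o(p)=\min\{o(p),\Lambda\},\quad \bar c(p)=\min\{c(p),\Lambda\},\quad \bar d(b)=\bar o(p)/2,\quad \bar d(b')=\bar c(p)-\bar d(b).$$
The following lemma is weak duality, with blossoms described by thresholds as in [1].

**Lemma 2.3.** *Suppose no offer has failed. Let $A$ be a set of arcs that carries no failed bridge of time less than $\Lambda$. Then every strict path in $A$ from $r$ to $v$ has length at least $\bar d(v)$.*

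*Proof.* Every arc $(x,y)$ satisfies
$$2(\bar d(x)+\ell(x,y))\ge\bar o([y]). \tag{3}$$
If $\theta(x)<\Lambda$, this holds because the offer has not failed. Otherwise $2\bar d(x)\ge\Lambda$.

For $a=(u,v)$ put $g(a)=\bar d(u)+\ell(a)+\bar d(v')$. Applying (3) to $a'$ gives
$$g(a)\ge\bar d(u)+\bar o([u])/2=\min\{\theta(u),\Lambda\}.$$
Likewise $g(a)\ge\min\{\theta(v'),\Lambda\}$. So if $g(a)<\Lambda$, then $a$ has a bridge of time exactly $g(a)$. If also $a\in A$, every pair in its span has closing time at most $g(a)$.

Let $P$ be a strict path in $A$ with nodes $r=v_0,\dots,v_j=v$ and arcs $a_1,\dots,a_j$. Fix $\lambda\in[0,\Lambda)$, and call an index $i$ *high* if $c([v_i])>\lambda$. Index $0$ is high, since the root lies in no span.

Between consecutive high indices $i<h$ there is an arc with $g>\lambda$. Otherwise, by (1), every pair of $C([v_i],[v_h])$ would have closing time at most $\lambda$. But this set contains one of the two distinct pairs $[v_i],[v_h]$.

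So the arcs with $g>\lambda$ are at least as numerous as the positive high indices. Integrating over $\lambda$ gives
$$\sum_{i=1}^j\bar c([v_i])\le\sum_{i=1}^j g(a_i)=\ell(P)+\sum_{i=1}^j\bar c([v_i])-\bar d(v).\qquad∎$$

**Theorem 2.4.** *If no message of a run has failed, then $d(v)=\operatorname{dist}(v)$ for all $v$.*

*Proof.* Use Lemma 2.2(i), and let $\Lambda\to\infty$ in Lemma 2.3. ∎

## 3. Local Steps

Let $k$ be a power of two with $k=\Theta(\sqrt{\log N})$, and put
$$t=\lceil\sqrt{\log N}\,\log\log N\rceil,\qquad L=\lceil(\log N)/t\rceil,\qquad M_i=2^{it}.$$
We may assume that $N$ is large. Then $L\le k\le t$, and $2^t$ exceeds every fixed power of $k$ that occurs below.

**3.1. Blocks.** We divide $T$ into subtrees called *blocks*, in the manner of the microsets of [10]. A block is *full* if it has $2k$ pairs. The root pair starts the first block. A newly opened pair joins the block of its parent, unless that block is full, in which case it starts a child block. Thus only full blocks have children, and each has $O(k)$ of them.

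For a bridge with end pairs $p,q$, the *near blocks* are the blocks of $p$ and $q$ and the parents of these two blocks. The *near part* of the span is the part that lies in near blocks. The rest is the *far part*.

**Lemma 3.1.** *If the far part is nonempty, there are pairs $p^*,q^*$, called the ports of the bridge, such that*
$$\text{far part}\ \subseteq\ C(p^*,q^*)\ \subseteq\ C(p,q).$$
*Each port is the top pair of a full block or the parent of such a pair. The ports, and each successive open pair of the near part, can be found in $O(1)$ amortized time.*

*Proof.* The tree path from $p$ to $q$ passes through distinct blocks $Y_1,\dots,Y_j$. If the parent of $Y_1$ is among them, it is $Y_2$, and similarly at the other end. So the blocks that are not near form one consecutive stretch. Let $p^*$ be the last pair before this stretch and $q^*$ the first pair after it. Both inclusions follow.

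Suppose the path leaves $p^*$ upward. Then $p^*$ is the top of a near block whose parent is not near. This block must be the parent of $Y_1$, so it is full. Suppose instead that the path leaves $p^*$ downward. It then enters the top of a block in which it does not end. That block has a child, so it is full. The argument for $q^*$ is the same.

Gabow [8] maintains a tree under leaf additions and queries in $O(1)$ amortized time per operation. A query returns the nearest common ancestor of two nodes and its children in their directions. One query in the tree of blocks gives the ports. It also gives the pairs $x,y$ at which the path enters and leaves each near block.

Each pair stores a bit mask of its ancestors within its block, and each block stores a mask of its open pairs. The span meets a block in the symmetric difference of the masks of $x$ and $y$, plus the top pair if the block is not the highest on the path. A mask fits in a word, and its bits are listed using a table of size $2^{2k}=o(N)$. ∎

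A *local step* handles one message and then discards it. An offer opens its pair if that pair is unreached. A bridge closes all open pairs of its near part and ignores its far part.

**3.2. Territories.** Pairs and blocks are called *cells*. The *territory* $R(p)$ of a pair $p$ consists of $p$, the pairs adjacent to $p$ in $H$, and, for each of these that is reached, its block and the parent of that block. It has $O(1)$ cells and can only grow during a run.

The *home* of a change is its pair. The home of a message is the pair that issued it. The territory of a change or message is that of its home. Which changes a local step makes depends only on the territory of its message and on ancestor relations, which never change. A change reads and writes only cells of its own territory.

Given a state and a set $S$ of issued messages, a *script* is a sequence of local steps, each handling a message of $S$ or a message issued earlier in the script. Its *tokens* are the messages of $S$ and the changes it makes. In the next lemma, territories are taken in the starting state.

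**Lemma 3.2.** *Divide the tokens of a script into classes with pairwise disjoint territories. Then each step, with all its changes, belongs to one class. It uses only cells in the territory of that class and blocks created by that class.*

*Proof.* Say that these cells and blocks *belong* to the class. Let $p$ be the home of a token of class $K$. We claim that all cells of $R(p)$ belong to $K$ throughout the script.

A cell is added to $R(p)$ only when a pair $q$ equal or adjacent to $p$ is opened. That opening is in $K$. Follow the tree upward from $q$ to the first pair $q_0$ that was reached at the start. Consecutive pairs on the way are adjacent, so all their openings are in $K$. The last of them has the block of $q_0$ and its parent in its territory. The block of $q$ and its parent are either among these two blocks or were created by one of these openings. This proves the claim.

Assign a step to the class of its message, or of the change that issued the message. A pair opened by the step is in the territory of the message. A pair closed by the step lies in a block used by both the message and the change. In either case the change is in the same class. ∎

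So a script splits into one script for each class, and scripts with disjoint territories can be interleaved freely. A script also stays valid when other changes are made whose territories avoid its own.

## 4. The Shortest R-Path Algorithm

**4.1. High-Level Description.** The algorithm builds one run, the *real* run. It also makes tentative changes, which it undoes. Territories always refer to the real state. A variable $\mathit{now}$ starts at $0$.

The algorithm is recursive. Each call has a level, a time bound $B$, and a queue. A real message that has not been discarded is *pending*. Except while a call is being prepared, each pending message is kept in one of three places.

- The *current list* holds messages of time $\mathit{now}$.
- A *group* is a list of messages sorted by time, and its *key* is its first time. To *file* a nonempty group is to insert it into the queue of the deepest active call whose bound exceeds the key.
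- A sleeping *cluster* holds messages that have been postponed.

A cluster of a call with bound $B$ is a set of tokens. These are pending messages of time less than $B$, called *seeds*, and changes not yet made. A change is recorded only as "$p$ is opened" or "$p$ is closed". The bipartite graph joining each token to the cells of its territory must be connected. Clusters that exist at the same moment have disjoint territories, and each cell points to its owner.

A cluster is *solved* if it has a *log*. This is a script, in nondecreasing order of time, that handles exactly the seeds and all resulting messages of time less than $B$. All its changes must be tokens of the cluster. Only solved clusters with fewer than $k$ tokens are put to sleep.

To *wake* a cluster, execute for real the steps of its log with time strictly less than $\mathit{now}$, and release its cells. File its remaining seeds as one group. File each other pending message that it produced as a group of one.

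A *delivery step* acts on the first message of the current list.

- For an offer on $(u,v)$, wake clusters until no cell of $R([v])$ is owned. Open $[v]$ if it is still unreached, and discard the offer.
- For a bridge, discard it if its span has no open pair. Otherwise choose an open pair $p$ of the span and wake clusters until no cell of $R(p)$ is owned. Close $p$ if it is still open. The bridge stays in the current list.

New messages are filed as groups of one. To find $p$, we keep a set union structure in which each really closed pair is merged with its parent. If the sets of the two end pairs coincide, the span has no open pair. Otherwise a top pair of greatest depth among the two sets is open and lies in the span.

The procedure $\mathrm{Search}(i,B,S)$ is as follows.

(S1) *Prepare* the call, as described in Section 4.2. This puts some clusters to sleep and files the other seeds in groups.

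(S2) While the current list or the queue of this call is nonempty, do the following. If the current list is nonempty, make one delivery step. Otherwise extract the $M_i$ groups of smallest key from the queue, or all groups if there are fewer. Let $\beta$ be the largest extracted key.

- (a) If all extracted keys equal $\beta$, set $\mathit{now}=\beta$. Move the first message of each extracted group to the current list, and file the remainders.
- (b) Otherwise remove from these groups the set $S'$ of messages with time less than $\beta$. File the remainders and call $\mathrm{Search}(i-1,\beta,S')$.

After each iteration, *abort* if $i<L$ and at least $M_{i+2}$ filings have occurred since the call began. To abort, wake the sleeping clusters of this call, prepend its queue to that of its parent, and return.

(S3) *Complete* the call: set $\mathit{now}=B$, wake the sleeping clusters of this call, and return.

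The first call has level $L$ and bound $\infty$, and $S$ consists of the offers of $r$. Since $M_0=1$, a call of level $0$ makes no further call. The following invariants are immediate from the description and Lemma 3.2.

(I1) The value $\mathit{now}$ never decreases and is at most every active bound. Real changes have time at most $\mathit{now}$. Messages in groups have time at least $\mathit{now}$.

(I2) Every filed group is in the queue of the deepest active call whose bound exceeds its key.

(I3) Nothing changes in the territory of a sleeping cluster, so its log remains valid.

**4.2. Preparing a Call.** Let the call have bound $B$. To *claim* a token, first import sleeping clusters until none of them owns a cell of its territory. Then merge the token with all clusters whose territories meet its own.

To *import* a sleeping cluster, wake it, except that its pending messages of time less than $B$ become seeds of the present call. The steps of its log with time in $[\mathit{now},B)$ form a script for these seeds. Divide the tokens of this script into connected clusters. By Lemma 3.2 these clusters are solved, and their territories avoid all other clusters.

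A *trial* of a cluster $Q$ with limit $h$ puts the seeds of $Q$ in a binary heap. While the heap has a message of time less than $B$, it does the following.

1. Remove a message $e$ of least time $\tau$.
2. Claim, one at a time, the changes that the local step of $e$ would make. They join $Q$ by Lemma 3.2. As soon as $Q$ has at least $h$ tokens, end the trial and leave $Q$ unsolved.
3. For each cluster just merged into $Q$, tentatively execute the steps of its log with time less than $\tau$. Add its outstanding messages to the heap.
4. Tentatively execute the local step of $e$, and add the new messages to the heap.

If the loop ends normally, $Q$ is solved. Its log is the list of executed steps, stably sorted by time. Sorting only exchanges steps of clusters that had disjoint territories, so the log is valid. In either case all tentative changes are undone. Tentative blocks remain as unused leaves in the ancestor structure.

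We also maintain a global partition $\Pi$ of the pairs, initially into singletons. The preparation has four stages.

(P1) Claim the messages of $S$. The clusters containing them are unsolved.

(P2) For $h=2,4,\dots,k$: while some unsolved cluster has fewer than $h$ tokens, run a trial of it with limit $h$. Afterwards call a cluster *large* if it has at least $k$ tokens, and *small* otherwise.

(P3) Form a multigraph on the classes of $\Pi$. Each bridge in the log of a small cluster that has a nonempty far part gives an edge between the classes of its ports, weighted by its time. Find a minimum spanning forest. A cluster that contributes a forest edge is a *guard*. If the call later completes, the ends of its forest edges are merged in $\Pi$ at that point.

(P4) File the seeds of each guard as one group, and put the other small clusters to sleep. Divide the seeds of each large cluster into groups, as described next, and file them.

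Take a spanning tree of the token–cell graph of a large cluster, rooted at a token, and visit the tokens bottom-up. When the remaining subtree of a token $x$ has at least $k$ tokens, declare this subtree a *frame* and delete all of it except $x$. What is left at the end is one more frame. Assign each seed to one frame containing it. The seeds of a frame form a group.

A token has $O(1)$ cells. A cell has $O(k^2)$ tokens, because a block and its children contain $O(k^2)$ pairs. So a frame has $O(k^3)$ tokens, and a large cluster with $w$ tokens gives $O(w/k)$ groups. The frame of a small cluster is its whole token–cell graph. Different frames of one call share no cell.

The ports in (P3) are really reached. Indeed, a log makes fewer than $k$ changes, so a block that is full during the log already has more than $k$ real pairs. It follows that at most $2N/k$ pairs ever serve as ports.

**Lemma 4.1.** *Trials are well defined, and all small clusters are solved. If the preparation ends with $w$ tokens, it takes $O(w\log^2k)$ time, apart from real steps and filings. Both $w$ and the number of filings during the preparation are at most $k^{O(1)}|S|$.*

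*Proof.* At the start of the phase with limit $h$, every unsolved cluster has at least $h/2$ tokens. Imports create only solved clusters. A trial that meets another unsolved cluster therefore stops, so the logs needed in step 3 exist.

Each trial reduces the number of unsolved clusters with fewer than $h$ tokens. So the phase has at most $2w/h$ trials. A trial handles $O(h)$ messages and changes, each in $O(\log k)$ amortized time, including set union operations. The $\log k$ phases thus take $O(w\log^2k)$ time.

A minimum spanning forest of $O(w)$ edges takes $O(w\log\log N)=O(w\log k)$ time [17]. The same bound covers sorting the seeds and dividing imported logs. The cost of releasing a cluster is charged to the preparation that created it.

There are never more than $|S|$ unsolved clusters, so there are at most $|S|\log k$ trials. Each claims at most $k$ new tokens. Each claim imports $O(1)$ clusters, and each import gives $O(k)$ tokens and filings. ∎

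**4.3. Correctness.** By induction on the level, every iteration of (S2) makes a real change, discards a message, or moves a message to the current list. So the algorithm terminates. At the end, every real message has been handled, either by delivery or from the log of a sleeping cluster.

**Lemma 4.2.** *No offer fails. A bridge can fail only if it is handled from a log, and only at a pair of its far part.*

*Proof.* A delivered message has time $\mathit{now}$. When it is discarded, its pair is reached or its whole span is closed. By (I1), these changes have time at most $\mathit{now}$.

Consider a message handled from a log. Its time is at least the value of $\mathit{now}$ when its cluster went to sleep. By (I3), every change so far in the cells it uses was made before that moment or earlier in the log. So none has a later time than the message. After the step, its pair is reached or its near part is closed. ∎

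**Lemma 4.3.** *No bridge fails.*

*Proof.* Suppose otherwise, and let $\tau$ be the least time of a failed bridge. Among the failed bridges of time $\tau$, choose $f$ whose cluster went to sleep last. Consider the end of that preparation, and let $\tau_0\le\tau$ be the value of $\mathit{now}$ at this moment. Let $p=[v]$ be a pair of the far part of $f$ with $c(p)>\tau$.

By the cycle property of minimum spanning forests, the classes of the ports of $f$ are joined by a possibly empty path of forest edges of weight at most $\tau$. By (1), one of two cases occurs.

*Case 1: $p\in C(x,y)$, where $x$ and $y$ are in one class of $\Pi$.* Then $p$ was in the span of a bridge in the log of a guard of an earlier completed call. That bridge has time less than the bound of that call, which is at most $\tau_0$. Lemma 2.2(ii) gives $\operatorname{dist}(v)+\operatorname{dist}(v')<\tau$. But Lemma 2.3, with $\Lambda=\tau$ and all arcs, shows that this sum is at least $\tau$.

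*Case 2: $p$ is in the span of a bridge $e$ of time at most $\tau$ in the log of a guard $Q$ of this preparation.* Apply Lemma 2.2 to the real changes made so far followed by the log of $Q$. Let $F$ consist of $e$ and the bridges that close a pair in this run. We obtain an arc set $A$ with strict paths to $v$ and $v'$ of total length at most $\tau$.

We claim that $A$ carries no failed bridge $f_1$ of time $\tau$. By the choice of $f$, the cluster of $f_1$ has gone to sleep by this moment. Its log executes $f_1$ only when $\mathit{now}>\tau$. So the cluster is still asleep, and $f_1$ has not closed any pair. The cluster owns both end pairs of $f_1$, so the log of $Q$ uses neither the arc of $f_1$ nor its mate. Finally, no real offer on these arcs has opened a pair, since the end pairs would then be parent and child and the far part would be empty. This proves the claim.

Now apply Lemma 2.3 to the finished real run and the set $A$, with $\Lambda$ slightly larger than $\tau$. The two paths have total length at least $\min\{c(p),\Lambda\}>\tau$, a contradiction. ∎

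By Theorem 2.4, the final labels are the distances.

**4.4. Running Time.** The *interval* of a completed call is $[\tau_0,B)$, where $\tau_0$ is the value of $\mathit{now}$ at its start. Completed calls of one level have disjoint intervals.

**Lemma 4.4.** *Every token of a completed call is a message or change of the finished real run, and its real time lies in the interval of the call. Hence the completed calls of one level have $O(N)$ tokens in total.*

*Proof.* This is clear for seeds. Any other token is a change that occurs with time less than $B$ in some run. By Lemma 2.2(i) and the exactness of the final labels, it occurs in the real run with no later time.

At the end of the preparation the change has not been made, and no older sleeping cluster owns its pair. So it is made later, by a delivery or from the log of a cluster put to sleep by this or a later preparation. In both cases its time is at least $\tau_0$. ∎

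**Lemma 4.5.** *The total number $\Phi$ of filings is $O(N)$.*

*Proof.* We first account for aborted calls. A call of level $i<L$ receives $O(k^3M_{i+1})$ messages. If it aborts, charge it with three kinds of filings:

- those in the step (b) that started it;
- those in its preparation;
- for each group formed from one of its clusters, the first filing and every filing that follows the loss of a message.

By Lemma 4.1 the charge is $k^{O(1)}M_{i+1}$. There are at most $\Phi/M_{i+2}$ aborted calls of level $i$. The total charge is therefore at most $Lk^{O(1)}2^{-t}\Phi\le\Phi/2$.

The remaining filings are of five types.

1. *New real messages.* There are $O(N)$ of these.
2. *Remainders in step (a).* Each accompanies a move to the current list, so there are $O(N)$.
3. *Groups of key $\beta$, refiled unchanged in step (b).* The child completes, so $\mathit{now}$ becomes $\beta$, and calls started later have larger bounds. Each message heads such a group at most once, so there are $O(N)$.
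4. *Groups of seeds filed in (P4), or on waking other than by an import.* Large clusters give $O(N/k)$ groups per level, by Lemma 4.4. During a completed call with $j$ forest edges, the number of classes of $\Pi$ containing pairs that ever serve as ports drops by at least $j$. So there are $O(N/k)$ guards per level. There are $O(N)$ delivery steps, each waking $O(1)$ clusters. Waking in (S3) leaves no seeds. Since $L\le k$, the total is $O(N)$.
5. *Remainders left when a completed call takes messages from a group in step (b), or imports a cluster.* Here the group or cluster was formed by a completed call.

To count type 5, consider a cell $z$ of the final state. List the distinct times of all real messages and changes whose final territory contains $z$. A *gap* of $z$ is a pair $x<y$ of consecutive times in this list. There are $O(N)$ gaps over all cells.

Let $\Gamma$ be the set of seeds of a frame of a completed call $Z$. If its cluster is imported by a completed call, add to the frame the token whose claim caused the import. The frame stays connected. By Lemma 4.4, the real times of all its tokens lie in the interval of $Z$.

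Suppose the remainders of $\Gamma$ have $j$ filings of type 5, caused by calls with bounds $\beta_1<\dots<\beta_j$. These bounds cut the line into $j+1$ ranges. Each range contains the time of a token of the frame. For the first $j$ ranges this is a message taken by the call, or the added token. For the last range it is a message of the last remainder.

Let $\rho(z)$ be the number of ranges that contain times of frame tokens adjacent to $z$. Since the frame is connected, $\sum_z(\rho(z)-1)\ge j$, where the sum is over its cells. So these cells have at least $j$ gaps $(x,y)$ such that $x$ and $y$ lie in the interval of $Z$ and $x<\beta_i\le y$ for some $i$. Charge these gaps.

We show that no gap is charged twice. Suppose $\Gamma_1$ and $\Gamma_2$ both charge a gap $(x,y)$ of $z$. Frames of one call share no cell, so we may assume that $\Gamma_2$ was formed by a later call $Z_2$. Let $Y$ be a completed call that causes a type 5 filing of $\Gamma_1$ and has its bound in $(x,y]$.

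The interval of $Z_2$ contains $x$ and $y$. A call completed before $Z_2$ begins has bound at most $x$. The call $Z_2$, its ancestors, and the calls begun after it ends have bounds greater than $y$. So $Y$ is a proper descendant of $Z_2$.

But a cluster of $Z_2$ owns $z$ during the preparation of $Z_2$. So after this preparation the cluster of $\Gamma_1$ is not asleep. All messages of $\Gamma_1$ that were still pending below the bound of $Z_2$ have become seeds of $Z_2$. By (I2), the remainder is in the queue of a proper ancestor of $Z_2$, where $Y$ cannot touch it. This is a contradiction.

Thus $\Phi\le O(N)+\Phi/2$. ∎

The queues are implemented essentially as in [5, Lemma 3.4].

**Lemma 4.6.** *All queue operations take $O(t\Phi)$ time in total.*

*Proof.* Consider a call of level $i<L$. Its preparation and its final wakings make $k^{O(1)}M_{i+1}$ filings. Before its last iteration the count is below $M_{i+2}$. The last iteration makes at most $M_i+O(k)$ filings, plus those of one child. By induction, the call makes $O(M_{i+2})$ filings. So its queue holds $O(4^tM_i)$ groups. The same is true at level $L$, since $M_L\ge N$.

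Keep a queue of level $i$ as a balanced search tree of unsorted buckets, with the buckets ordered by key. Each bucket has at most $2M_i$ groups, and all but the first have at least $M_i$. The tree has depth $O(t)$.

A filing finds its call in $O(L)$ time and its bucket in $O(t)$ time. An overfull bucket is split at its median. The splits are paid for by a potential proportional to $\sum\max\{0,\text{bucket size}-M_i\}$. An extraction selects from the first two buckets and makes the rest the first bucket, splitting it if necessary. This takes $O(t)$ time plus $O(1)$ per extracted group.

To prepend the queue of a child, add its buckets from last to first to the first bucket of the parent. Start a new first bucket whenever the present one has at least $M_i$ groups. Since $M_i\ge t$ here, this takes $O(t)$ time plus $O(1)$ per group. Between two filings, a group is moved in this way at most $L\le t$ times. ∎

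**4.5. Extracting the Path.** We evaluate the paths of Lemma 2.2 for the finished run. For each closed pair we need the first covering bridge in the order used there. Tarjan's sensitivity analysis [16] finds, for every edge of a tree, a cheapest nontree edge whose fundamental cycle contains it. With $O(N)$ edges it takes $O(N\alpha(N))$ time, where $\alpha$ is the inverse Ackermann function.

The path $P(b,b)$ is trivial. If $x\ne b$ is a first node, opened by the arc $(u,x)$, then $P(b,x)$ is $P(b,u)$ followed by that arc. Suppose $x$ is a second node. Let $(u,v)$ be the arc of its first covering bridge, oriented by a preorder test so that $[x]$ is an ancestor of $[u]$. By (2), $P(b,x)$ consists of $P(b,v')$, the arc $(v',u')$, and the mirror image of $P(x',u)$. Each nontrivial recursive call outputs one arc, so $P(r,x)$ is produced in linear time.

**Theorem 4.7.** *Let $G$ be a skew-symmetric graph with nonnegative symmetric real lengths, and let $s$ be a node. The lengths of shortest r-paths from $s$ to all nodes, and a shortest r-path to any one prescribed reachable node, can be found deterministically in $O(m\sqrt{\log n}\,\log\log n)$ time. Lengths are only added, subtracted and compared.*

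*Proof.* Correctness follows from Lemma 2.1, Theorem 2.4, and Lemmas 4.2 and 4.3.

The preparations of completed calls take $O(NL\log^2k)$ time by Lemmas 4.1 and 4.4. Those of aborted calls take $Lk^{O(1)}2^{-t}\Phi=O(N)$ time, by the count in Lemma 4.5. The queues take $O(Nt)$ time. Removing messages in step (b) is charged to the preparation of the child. Real steps and path extraction take $O(N\alpha(N))$ time.

Both $t$ and $L\log^2k$ are $O(\sqrt{\log N}\,\log\log N)$, and $N=O(m)$. ∎

## 5. Applications to Matchings and Parity

The usual labeling method for shortest odd and even paths takes $O(m\log n)$ time [2]; see also [13]. Theorem 4.7 applies to these paths and to augmenting paths.

**Corollary 5.1.** *In an undirected graph with $n$ vertices, $m\ge n-1$ edges and nonnegative real lengths, the following can be found deterministically in $O(m\sqrt{\log n}\,\log\log n)$ time:*

(i) *for a given matching, an augmenting path of least total edge length, if one exists;*

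(ii) *for a given vertex $s$ and every vertex $v$, the least lengths of simple $s$–$v$ paths with an odd and with an even number of edges.*

*Proof.* For (i), Goldberg and Karzanov [11, Section 5] give a reduction to NSRPP with $O(n)$ nodes and $O(m)$ arcs.

For (ii), replace each vertex $v$ by mates $v_0,v_1$. Replace each edge $uv$ by the arcs $(u_i,v_{1-i})$ and $(v_i,u_{1-i})$, $i=0,1$, with the same length. Strict paths from $s_0$ to $v_i$ correspond exactly to simple $s$–$v$ paths of parity $i$. Apply the last assertion of Lemma 2.1 and the algorithm of Section 4. ∎

## 6. Concluding Remarks

The new bound improves $O(m+n\log n)$ only when $m=o(n\sqrt{\log n}/\log\log n)$. It concerns real lengths; for word-size integers, integer priority queues give faster algorithms. For $m=O(n)$ it is within a factor $(\log\log n)^{3/4}$ of the bound of [12] for ordinary paths.

We do not treat negative lengths. The algorithm of [11, Section 4], like weighted matching algorithms, runs searches that inherit blossoms and may have to expand them. It would be interesting to know whether expansions can be made local in the sense of Section 3.
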